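# A Sharp Depth Threshold for Unitary Networks with Frozen Random Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trainable diagonal phase layers a network needs to represent unitary matrices when the layers between them are frozen at random. In dimension $n$, counting parameters shows that $n+1$ phase layers are necessary, and simulations have suggested that this number is sufficient. We prove that $n+1$ is the threshold. For large $n$, and with probability at least $1-e^{-n}$ over independent Haar distributed frozen layers, $n+1$ phase layers represent all but a fraction $(C/\sqrt n)^{n^2-1}$ of the unitary group exactly. With $n+\lceil\log_2 n\rceil+5$ layers, every unitary matrix is represented exactly. We also determine the depth required for accuracy $\varepsilon$. Its leading term is $n\log(1/\varepsilon)/\log(\sqrt n/\varepsilon)$, and no choice of frozen layers improves this term. In particular, any fixed accuracy is reached with $O(n/\log n)$ layers. As an application, arbitrary complex weight matrices are represented with one amplitude layer, at a depth within $O(\log n)$ of the minimum.

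## 1 Introduction

Many learning architectures replace a dense weight matrix by trainable diagonal matrices that alternate with fixed transforms. Examples include diagonal-circulant networks [19] and networks in which only the normalization layers are tuned [10]. When the product has to preserve norms, the diagonal entries are restricted to phases. This restriction appears in unitary recurrent networks [2] and in optical neural networks [15].

A unitary $n\times n$ matrix has $n^2$ real degrees of freedom, so at least $n+1$ phase layers are needed to represent all of them. Saygin et al. [20] found numerically that $n+1$ layers fit random targets even when the fixed transforms, called *mixers*, are themselves random. Later experiments found the same transition [22]. To our knowledge, no upper bound linear in $n$ has been proved for random mixers. The difficulty is that the parameters are real. A Jacobian of full rank shows that the representable set has an interior, but that interior could be a negligible part of the group.

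In this paper, we prove that for independent random mixers the representable fraction jumps from zero at depth $n$ to nearly one at depth $n+1$. A logarithmic number of further layers removes all remaining exceptions. The same argument gives the trade-off between depth and accuracy below the threshold. We then apply the results to unitary and complex-valued networks. Complete proofs are in the appendices.

**Contributions.** Our results are the following.

1. We show that $n+1$ phase layers, the smallest possible number, represent all but a superexponentially small fraction of the unitary matrices exactly.
2. We show that $n+\lceil\log_2n\rceil+5$ layers represent every unitary matrix exactly.
3. We determine the depth needed for a given accuracy, with a matching lower bound that holds for all mixers.
4. We extend exact representation to arbitrary complex weight matrices.

## 2 Related Work

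The closest rigorous results use specially chosen mixers. The beam-splitter mesh of Clements et al. [6], in the compact form of Bell and Walmsley [4], represents every unitary matrix with $n+2$ phase layers in our counting. For Fourier mixers, López Pastor et al. [16] use about $6n$ layers, and Girouard and Quesada [11] reduce this to $2n+5$. These constructions rely on exact algebraic identities that random mixers do not satisfy. Lie-algebraic arguments give universality at some finite depth for lattice propagators [17], and a field-theoretic argument for a criterion on general mixers is proposed in [1].

In machine learning, Wisdom et al. [21] used a dimension count to show that short products cannot cover the unitary group. If the diagonal entries are unrestricted complex numbers, a generic matrix is a product of $2n-1$ diagonal and circulant factors [13]. Related expressivity results cover normalization layers in random ReLU networks [10] and diagonal-plus-low-rank layers [5]. None of these upper bounds applies to diagonals of modulus one.

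Our strategy follows the work of Erdős and Rényi [8] and Babai and Erdős [3] on representing all elements of a finite group by short products. There, a second moment covers most of the group, and random translates repeatedly square the uncovered fraction. We evaluate the second moment by group Fourier analysis, as in Diaconis and Shahshahani [7]. The additional ingredients are a bound on weight multiplicities with the exact exponent, a squaring step for random tori, and a passage from covering in measure to exact representation.

## 3 Interlaced Phase Networks

Let $G=U(n)$, let $T\subset G$ be the diagonal matrices, and let $\mathrm{vol}$ be the Haar probability measure on $G$. For $x\in\mathbb R^n$ put $D(x)=\mathrm{Diag}(e^{ix_1},\dots,e^{ix_n})$. Given mixers $W_1,W_2,\ldots\in G$, the network of depth $L$ computes

$$
\Phi(\theta)=D(\theta_L)W_L\cdots D(\theta_2)W_2\,D(\theta_1)W_1,\qquad \theta=(\theta_1,\dots,\theta_L)\in\mathbb R^{nL}. \tag{1}
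$$

Only $\theta$ is trainable. The representable set is

$$
\mathcal R_L=TW_L\cdots TW_2\,TW_1 .
$$

The mixer $W_1$ only translates this set, so omitting it changes none of the results. For $0<\varepsilon\le1$, let $L(\varepsilon)$ be the least depth at which every $U\in G$ is within operator-norm distance $\varepsilon$ of $\mathcal R_L$. If there is no such depth, we set $L(\varepsilon)=\infty$.

The upper bounds use one assumption. The lower bounds hold for all mixers.

**Assumption 1 (Random mixers).** *The matrices $W_1,W_2,\dots$ are independent and Haar distributed.*

**Notational note.** We write $m=n^2-1$. The operator, Frobenius and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$. Logarithms without a subscript are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. Throughout, $n$ exceeds a sufficiently large absolute constant.

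## 4 A Depth Threshold for Random Mixers

We begin with exact representation.

**Theorem 1 (Depth threshold).** *For all mixers and all $L\le n$, we have $\mathrm{vol}(\mathcal R_L)=0$. Under Assumption 1, with probability at least $1-e^{-n}$,*

$$
\mathrm{vol}(G\setminus\mathcal R_{n+1})\le\Big(\frac{C}{\sqrt n}\Big)^{n^2-1} \tag{2}
$$

*and*

$$
\mathcal R_L=G\qquad\text{for all }L\ge n+\lceil\log_2n\rceil+5. \tag{3}
$$

Eq. (2) addresses the setting of the experiments in [20]: a random target is exactly representable when the network has no spare parameters. In Eq. (3), one draw of the mixers serves all targets, including targets chosen after the mixers are known.

The probability cannot be raised to one. If $\|W_\ell-I\|\le1/(2L)$ for all $\ell\le L$, then every element of $\mathcal R_L$ is within $1/2$ of a diagonal matrix, and the cyclic shift is not representable. This event has positive probability. Hence no condition that almost all mixers satisfy can imply universality at a fixed depth.

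Appendix A proves the theorem in three steps. First, uniformly random phases give a nearly uniform matrix after a very small smoothing. Second, most phase settings have a quantitatively surjective Jacobian, which turns approximate solutions into exact ones. Third, each additional layer squares the uncovered fraction in expectation.

The first and third steps also apply below the threshold.

**Theorem 2 (Depth and accuracy).** *Let $0<\varepsilon\le1$. For all mixers,*

$$
L(\varepsilon)\ge n\,\frac{\log(1/\varepsilon)-C}{\log(\sqrt n/\varepsilon)} . \tag{4}
$$

*Under Assumption 1, with probability at least $1-e^{-n}$,*

$$
L(\varepsilon)\le n\,\frac{\log(1/\varepsilon)+C}{\log(\sqrt n/\varepsilon)}+2\log_2n . \tag{5}
$$

*The depth in Eq. (4) is necessary even to approximate half of $G$, in Haar measure, to Frobenius distance $\varepsilon\sqrt n$.*

The proof is in Appendix C. Substituting particular accuracies gives two regimes.

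**Corollary 1 (Approximation below the threshold).** *Under Assumption 1, each of the following holds with probability at least $1-e^{-n}$. For a fixed, sufficiently small $\varepsilon$, we have $L(\varepsilon)=\Theta(n/\log n)$. For a fixed $\gamma>0$,*

$$
L(n^{-\gamma})=\Big(\frac{2\gamma}{1+2\gamma}+o(1)\Big)n .
$$

**Why fewer parameters suffice for approximation.** Describing a target to accuracy $\varepsilon$ takes about $\log(1/\varepsilon)$ nats per dimension. Independent phase errors add in quadrature across layers, so each phase is resolved to about $\varepsilon/\sqrt L$. It can therefore carry about $\log(\sqrt L/\varepsilon)$ nats. Theorem 2 shows that random mixers use all of this capacity to leading order. A mesh of nearest-neighbor couplers cannot do so, because it needs depth proportional to $n$ to connect the first coordinate to the last.

## 5 Neural Network Application

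By Theorem 1, a recurrent network whose transition matrix has the form (1) can express every unitary transition with $n^2+O(n\log n)$ phases. General weight matrices also require amplitudes. As in the singular value construction of Miller [18], one amplitude layer is enough.

**Proposition 1 (Arbitrary weight matrices).** *Let $L_*=n+\lceil\log_2n\rceil+5$. Consider the network (1) of depth $2L_*$ in which layer $L_*$ may be any complex diagonal matrix. Under Assumption 1, with probability at least $1-2e^{-n}$, it represents every $A\in\mathbb C^{n\times n}$ exactly, with the singular values of $A$ as the moduli in layer $L_*$. For any mixers, a network with one unrestricted diagonal layer and depth at most $2n$ represents only a Lebesgue null set.*

The proof is in Appendix D. Every feedforward or recurrent network with $n\times n$ weight matrices can thus be reproduced by tuning diagonals, with its biases and activations unchanged. The same frozen mixers can be used for all of its weight matrices. Every partial product is either unitary or has the singular values of the target, so the factorization introduces no additional amplification. Table 1 compares the unitary results with earlier ones.

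**Table 1.** Numbers of phase layers for unitary targets.

| Mixers | Depth | Guarantee | Source |
|---|---|---|---|
| Designed beam splitters | $n+2$ | all targets, exact | [4] |
| Fourier | $2n+5$ | all targets, exact | [11] |
| Random | $n+1$ | numerical evidence | [20, 22] |
| Independent Haar | $n+1$ | all but a fraction $(C/\sqrt n)^{n^2-1}$, exact | Theorem 1 |
| Independent Haar | $n+\lceil\log_2n\rceil+5$ | all targets, exact | Theorem 1 |
| Independent Haar | $O(n/\log n)$ | all targets, fixed accuracy | Theorem 2 |

## 6 Discussion

Compared with the best possible design, random mixers lose no layers for typical targets and at most $\log_2n+O(1)$ layers for all targets. For approximation, they are optimal to leading order as $n\to\infty$ and $\varepsilon\to0$.

The results have four limitations. First, we do not decide whether the exceptional set in Eq. (2) is already empty at depth $n+1$. The gap for representing every target is an additive logarithm. Second, the constants are not optimized, and the proof needs dimensions far beyond those of the published simulations. Third, the mixers are independent. A single repeated mixer, such as the Fourier transform, is not covered by our upper bounds. Fourth, we prove that suitable phases exist, but not that a training algorithm finds them efficiently.

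## 7 Conclusion

For phase layers between independent random mixers, the parameter count gives the true threshold for exact representation of typical unitary matrices. Logarithmically many further layers give all targets, while any fixed accuracy needs only $O(n/\log n)$ layers. The remaining questions are whether the logarithm can be removed and whether training is efficient near the threshold.

## Broader Impact

The results indicate that the fixed components of a large unitary network need not be designed precisely for the network to be expressive. This may be useful for optical hardware and for parameter-efficient models. The analysis assumes lossless mixers and exactly adjustable phases, so it is not a guarantee for a physical device.

## A Proof of Theorem 1

Scalar phases can be collected in one layer, so $\mathcal R_L$ is a smooth image of a torus of dimension $L(n-1)+1$. For $L\le n$ this is less than $n^2$, and $\mathcal R_L$ is a null set. This is the dimension count of [21]. The rest of this appendix works under Assumption 1.

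**Notation.** For $\varepsilon>0$ let

$$
B_\varepsilon=\{zU:\ z\in\mathbb C,\ |z|=1,\ U\in G,\ \|U-I\|\le\varepsilon\}.
$$

This set is invariant under inversion and conjugation, and $B_\varepsilon B_\varepsilon\subseteq B_{2\varepsilon}$. Since $\mathcal R_L$ is invariant under scalar phases, $\mathcal R_LB_\varepsilon$ is its closed $\varepsilon$-neighborhood.

Every unitary matrix is a scalar times $e^{iA}$, with $A$ traceless Hermitian and $\|A\|\le2\pi$. These $A$ form a ball in an $m$-dimensional normed space, which has an $\varepsilon$-net of size at most $(1+4\pi/\varepsilon)^m$. As $\|e^{iA}-e^{iA'}\|\le\|A-A'\|$, that many translates of $B_\varepsilon$ cover $G$. Thus

$$
\mathrm{vol}(B_\varepsilon)\ge(\varepsilon/14)^m\qquad(0<\varepsilon\le1). \tag{6}
$$

For compact $\mathcal A\subseteq G$ it follows that

$$
\mathrm{vol}(G\setminus\mathcal A)<(\varepsilon/14)^m\quad\Longrightarrow\quad\mathcal AB_\varepsilon=G, \tag{7}
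$$

because every translate $UB_\varepsilon$ must then meet $\mathcal A$.

The irreducible unitary representations $\pi_\lambda$ of $G$ are indexed by nonincreasing vectors $\lambda\in\mathbb Z^n$. Let $d_\lambda$ be the dimension, let $P_\lambda$ be the orthogonal projection onto the $T$-fixed vectors, and put $q_\lambda=\operatorname{rank}(P_\lambda)/d_\lambda$. We have $P_\lambda=0$ unless $\sum_i\lambda_i=0$. Let $\Lambda$ be the set of nonzero indices with sum zero, and define

$$
\kappa(\lambda)=|\lambda|^2+\sum_{i<j}(\lambda_i-\lambda_j),\qquad s_\lambda=\frac{\sqrt{\kappa(\lambda)}}{n}.
$$

Sums over $\lambda$ run over $\Lambda$. The following estimates are proved in Appendix B.

**Lemma 1.** *There are absolute constants $C_0,C_1\ge1$ such that the following hold.*

*(a) $q_\lambda\le(C_1/s_\lambda)^{n-1}$ for all $\lambda\in\Lambda$.*

*(b) $\sum_{s_\lambda\le s}d_\lambda^2\le C^m(1+s/\sqrt n)^m$ for all $s>0$.*

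*(c) $\sum_{s_\lambda\le\sqrt n}d_\lambda^2q_\lambda^t\le e^{-3n}$ for all real $t\ge C_0n/\log n$.*

*(d) If $X$ is traceless Hermitian with $\|X\|_F=1$ and $V$ is Haar distributed, then $\operatorname{diag}(VXV^*)$ has density at most $(C_1n)^{n-1}$ on the hyperplane of vectors with sum zero.*

**Covering in measure.** Fix the mixers. Let $\theta$ have independent uniform phases, and let $Z$ be independent of $\theta$ and uniform on $B_\varepsilon$. We write $g$ for the density of $\Phi(\theta)Z$ with respect to $\mathrm{vol}$.

**Lemma 2.** *Let $L\ge2C_0n/\log n$, $e^{-n^3}\le\varepsilon\le1$ and $\tau=\min\{1,L/(n+1)\}$. With probability at least $1-2e^{-2n}$ over the mixers,*

$$
\mathrm{vol}\{g<1/2\}\le\big(C\,n^{-\tau/2}\varepsilon^{-(1-\tau)}\big)^m. \tag{8}
$$

*Proof.* Averaging over the phases gives

$$
F_\lambda:=\mathbb E_\theta\,\pi_\lambda(\Phi(\theta))=P_\lambda\pi_\lambda(W_L)\cdots P_\lambda\pi_\lambda(W_1).
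$$

By Schur's lemma, $\mathbb E\,\pi_\lambda(W)^*P_\lambda\pi_\lambda(W)=q_\lambda I$ for Haar distributed $W$. Integrating over $W_L,\dots,W_1$ in turn yields $\mathbb E\|F_\lambda\|_F^2=d_\lambda q_\lambda^L$.

The law of $Z$ is invariant under conjugation, so $\mathbb E\,\pi_\lambda(Z)=z_\lambda I$ with $|z_\lambda|\le1$. Plancherel's identity and Eq. (6) give

$$
\sum_\lambda d_\lambda^2|z_\lambda|^2\le(14/\varepsilon)^m. \tag{9}
$$

The bounded function $g$ has the orthogonal expansion $g=1+\sum_\lambda g_\lambda$, where $g_\lambda(U)=d_\lambda z_\lambda\operatorname{tr}(F_\lambda\pi_\lambda(U)^*)$. We have $\|g_\lambda\|_\infty\le d_\lambda^{3/2}\|F_\lambda\|_F$ and $\|g_\lambda\|_2^2=d_\lambda|z_\lambda|^2\|F_\lambda\|_F^2$. Therefore

$$
\mathbb E\|g_\lambda\|_\infty\le d_\lambda^2q_\lambda^{L/2},\qquad \mathbb E\|g_\lambda\|_2^2=d_\lambda^2|z_\lambda|^2q_\lambda^L .
$$

Split $g=1+g_{\rm lo}+g_{\rm hi}$ according to whether $s_\lambda\le\sqrt n$. Lemma 1(c) gives $\mathbb E\|g_{\rm lo}\|_\infty\le e^{-3n}$. Hence $\|g_{\rm lo}\|_\infty\le1/4$ except with probability $e^{-2n}$.

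For the other part, Lemma 1(a) gives $q_\lambda^L\le q_\lambda^{\tau(n+1)}\le(C_1/s_\lambda)^{\tau m}$. Consider a shell $s<s_\lambda\le2s$, where $s=2^i\sqrt n\le\sqrt n/\varepsilon$ and $i\ge0$. By Lemma 1(b), its contribution to $\mathbb E\|g_{\rm hi}\|_2^2$ is at most

$$
\big(C(s/\sqrt n)\,s^{-\tau}\big)^m=\big(Cn^{-\tau/2}(s/\sqrt n)^{1-\tau}\big)^m\le\big(Cn^{-\tau/2}\varepsilon^{-(1-\tau)}\big)^m .
$$

There are at most $2n^3$ shells. By Eq. (9), the indices with $s_\lambda>\sqrt n/\varepsilon$ contribute at most $(14/\varepsilon)^m(C_1\varepsilon/\sqrt n)^{\tau m}$, which satisfies the same bound.

By Markov's inequality, $\|g_{\rm hi}\|_2^2\le e^{2n}\,\mathbb E\|g_{\rm hi}\|_2^2$ except with probability $e^{-2n}$. On both good events, $\mathrm{vol}\{g<1/2\}\le16\|g_{\rm hi}\|_2^2$. The factor $16e^{2n}(2n^3+1)$ is absorbed into $C^m$. ∎

**Conditioning of the Jacobian.** Put $V_\ell=D(\theta_\ell)W_\ell\cdots D(\theta_1)W_1$. The derivative of $\Phi$ in direction $\xi$ is $i\,\Phi(\theta)J_\theta\xi$, where

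$$
J_\theta\xi=\sum_{\ell=1}^LV_\ell^*\,\mathrm{Diag}(\xi_\ell)\,V_\ell,\qquad J_\theta^*X=\big(\operatorname{diag}(V_\ell XV_\ell^*)\big)_{\ell\le L}.
$$

Let $\sigma(\theta)$ be the minimum of $|J_\theta^*X|$ over Hermitian $X$ with $\|X\|_F=1$.

**Lemma 3.** *Let $L\in\{n+1,n+2\}$ and $0<\eta<1$. For every fixed $\theta$,*

$$
\mathbb P\{\sigma(\theta)<\eta\}\le(C\sqrt n)^m\,\eta^{L(n-1)-m+1}.
$$

*Proof.* The vector $J_\theta^*I$ has norm $\sqrt L\,\|I\|_F$ and is orthogonal to the images of traceless matrices. If $\sigma(\theta)<\eta$, the minimum is therefore attained at a traceless matrix.

The unit sphere of traceless Hermitian matrices has dimension $m-1$. By the usual volume comparison, it has an $(\eta/\sqrt L)$-net of size at most $2m(3\sqrt L/\eta)^{m-1}$. Since $\|J_\theta^*\|\le\sqrt L$, the event $\sigma(\theta)<\eta$ forces $|J_\theta^*X|\le2\eta$ for some $X$ in this net.

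For fixed $\theta$, the matrices $V_1,\dots,V_L$ are independent and Haar distributed. By Lemma 1(d), $J_\theta^*X$ has density at most $(C_1n)^M$ on a space of dimension $M=L(n-1)$, where $m\le M\le2m$. A ball of radius $2\eta$ in that space has volume at most $(C\eta/\sqrt M)^M$. Thus $\mathbb P\{|J_\theta^*X|\le2\eta\}\le(C\eta)^M$, and a union bound over the net finishes the proof. ∎

**From approximate to exact solutions.**

**Lemma 4.** *Let $L\le n+2$, $0<\eta<1$ and $\delta=\eta^2/n^2$. If $\sigma(\theta)\ge\eta$, then $\Phi(\theta)B_{2\delta}\subseteq\mathcal R_L$.*

*Proof.* Changing one layer at a time gives $\|V_\ell(\theta+\xi)-V_\ell(\theta)\|\le\sqrt L\,|\xi|$. Hence $\sigma$ is $2L$-Lipschitz, and $\sigma\ge\eta/2$ on the ball of radius $\eta/(4L)$ about $\theta$.

Let $U\in G$ satisfy $\|U-I\|\le2\delta$. Write $U=e^{iA}$ with $A$ Hermitian and $\|A\|_F\le\pi\sqrt n\,\delta$. Consider the differential equation

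$$
\dot\vartheta=J_\vartheta^*(J_\vartheta J_\vartheta^*)^{-1}A,\qquad\vartheta(0)=\theta .
$$

Inside the ball, the right-hand side is smooth and has norm at most $2\|A\|_F/\eta\le2\pi\eta n^{-3/2}<\eta/(4L)$. The solution therefore exists and stays in the ball up to time one. Along it, $\frac{d}{dt}\Phi(\vartheta)=i\,\Phi(\vartheta)A$, so $\Phi(\vartheta(1))=\Phi(\theta)U$. A scalar phase can be absorbed into any layer. ∎

**Squaring the uncovered fraction.**

**Lemma 5.** *Let $\mathcal A\subseteq G$ be a compact set determined by $W_1,\dots,W_L$, and put $\mathcal A_j=TW_{L+j}\cdots TW_{L+1}\mathcal A$. With probability at least $1-je^{-2n}$,*

$$
\mathrm{vol}(G\setminus\mathcal A_j)\le\big(e^{2n}\,\mathrm{vol}(G\setminus\mathcal A)\big)^{2^j}.
$$

*Proof.* Condition on $W_1,\dots,W_L$. Let $U$ and $W$ be independent and Haar distributed. Let $t\in T$ be the eigenvalue matrix of a third independent Haar unitary.

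The matrix $W^{-1}tW$ is Haar distributed. The matrix $Y=W^{-1}U$ is Haar distributed and independent of $(W,t)$. Thus $Y$ and $Y'=W^{-1}tU=(W^{-1}tW)Y$ are independent Haar unitaries. If $U\notin TW\mathcal A$, then neither belongs to $\mathcal A$. Consequently,

$$
\mathbb E_W\,\mathrm{vol}(G\setminus TW\mathcal A)\le\mathrm{vol}(G\setminus\mathcal A)^2 .
$$

Put $\beta_i=\mathrm{vol}(G\setminus\mathcal A_i)$, with $\mathcal A_0=\mathcal A$. Applying this estimate and Markov's inequality at step $i$ gives $e^{2n}\beta_{i+1}\le(e^{2n}\beta_i)^2$, except with probability $e^{-2n}$. Iteration proves the claim. ∎

**Completion of the proof.** We use the two choices

$$
(L,\eta)=(n+1,\;n^{-n^2})\qquad\text{and}\qquad(L,\eta)=(n+2,\;n^{-n}).
$$

The exponent of $\eta$ in Lemma 3 is $1$ in the first case and $n$ in the second. In both cases $\mathbb P\{\sigma(\theta)<\eta\}\le(C/\sqrt n)^m$.

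Let $\Theta=\{\theta:\sigma(\theta)\ge\eta\}$, a compact subset of the torus of phases. By Fubini's theorem and Markov's inequality, uniform phases satisfy $\mathbb P_\theta\{\theta\notin\Theta\}\le(C/\sqrt n)^m$, except with probability $e^{-2n}$ over the mixers.

Put $\delta=\eta^2/n^2$ and $\mathcal A=\Phi(\Theta)B_\delta$. Lemma 4 gives

$$
\mathcal A\subseteq\mathcal AB_\delta\subseteq\mathcal R_L. \tag{10}
$$

Apply Lemma 2 with $\varepsilon=\delta\ge e^{-n^3}$ and $\tau=1$. If $\theta\in\Theta$, then $\Phi(\theta)Z\in\mathcal A$. Hence the integral of $g$ over $G\setminus\mathcal A$ is at most $\mathbb P_\theta\{\theta\notin\Theta\}$. Except with probability $3e^{-2n}$, we obtain

$$
\mathrm{vol}(G\setminus\mathcal A)\le\mathrm{vol}\{g<1/2\}+2\,\mathbb P_\theta\{\theta\notin\Theta\}\le(C/\sqrt n)^m. \tag{11}
$$

For $L=n+1$, this proves Eq. (2).

For $L=n+2$, we have $\delta=n^{-2n-2}$, and Eq. (11) gives $e^{2n}\mathrm{vol}(G\setminus\mathcal A)\le n^{-m/3}$. Take $j=\lceil\log_2n\rceil+3$, so that $2^j\ge8n$. Lemma 5 yields

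$$
\mathrm{vol}(G\setminus\mathcal A_j)\le n^{-8nm/3}<(\delta/14)^m .
$$

By Eqs. (7) and (10), $G=\mathcal A_jB_\delta\subseteq\mathcal R_{n+2+j}$. Equality with $G$ persists at greater depths, which proves Eq. (3). The total failure probability is at most $(6+j)e^{-2n}\le e^{-n}$. ∎

## B Derivation of the Multiplicity Bounds

We prove Lemma 1. Fix $\lambda\in\Lambda$, and let $w(\mu)$ be the multiplicity of the weight $\mu$ in $\pi_\lambda$. Weights lie in the lattice $\mathbb Z_0^n$ of integer vectors with sum zero. We have $d_\lambda=\sum_\mu w(\mu)$ and $q_\lambda=w(0)/d_\lambda$. The roots are the vectors $e_i-e_j$ with $i\ne j$, and those with $i<j$ are positive.

**Standard facts.** We use the following results. The first four can be found in [9, 14].

1. The function $w$ is invariant under permutations, and every weight satisfies $|\mu|\le|\lambda|$. Multiplicities are symmetric and unimodal along each root direction. Consequently, $w(\nu)\ge w(\mu)$ whenever $\mu$ majorizes $\nu$. In particular, $w(0)=\max w>0$.
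2. Freudenthal's formula states that
$$
(\kappa(\lambda)-\kappa(\mu))\,w(\mu)=2\sum_{\alpha>0}\sum_{j\ge1}\langle\mu+j\alpha,\alpha\rangle\,w(\mu+j\alpha).
$$
3. Weyl's formula states that $d_\lambda=\prod_{i<j}(\lambda_i-\lambda_j+j-i)/(j-i)$.
4. By the branching rule, each irreducible constituent $\lambda'$ of the restriction to $U(n-k)$ satisfies $\lambda_i\ge\lambda'_i\ge\lambda_{i+k}$.
5. Choose a weight of $\pi_{N\lambda}$ with probability proportional to its multiplicity, and divide it by $N$. As $N\to\infty$, its law converges weakly to that of $\operatorname{diag}(V\,\mathrm{Diag}(\lambda)V^*)$ with $V$ Haar distributed [12].

**Proof of (a).** Write $s=s_\lambda$. We may assume $s\ge8$. Put $h=\lfloor s/8\rfloor$ and

$$
Q=\{\mu\in\mathbb Z_0^n:\|\mu\|_\infty\le h\}.
$$

We show that $w\ge2^{-17n}w(0)$ throughout $Q$.

*Step 1: a direction of slow decay.* Let $\mu\in Q$ with $w(\mu)>0$. We claim that there are a root $\alpha$ and an integer $1\le r\le16n$ such that

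$$
w(\mu+(r+2)h\alpha)\ge2^{-r}w(\mu). \tag{12}
$$

By symmetry, assume that $\mu$ is nonincreasing. Then $\kappa(\mu)\le2n^2h^2\le\kappa(\lambda)/2$, and $0\le\langle\mu,\alpha\rangle\le2h$ for each positive root. There are at most $n^2/2$ positive roots. By Freudenthal's formula, one of them satisfies

$$
\sum_{j\ge1}(h+j)\,w(\mu+j\alpha)\ge\frac{s^2}{4}w(\mu)\ge16h^2w(\mu).
$$

The sequence $w(\mu+j\alpha)$ is nonincreasing for $j\ge0$. Grouping the indices into blocks $ih\le j<(i+1)h$ gives

$$
\sum_{i\ge0}(i+2)\,w(\mu+ih\alpha)\ge16\,w(\mu).
$$

The terms $i=0,1,2$ contribute at most $9w(\mu)$. If Eq. (12) failed for all $r\ge1$, the others would contribute at most $\sum_{r\ge1}(r+4)2^{-r}w(\mu)=6w(\mu)$, a contradiction.

The vector in Eq. (12) is thus a weight, and one of its coordinates is at least $(r+1)h$. Since $|\lambda|\le ns\le16nh$, we get $r\le16n$.

*Step 2: all directions.* We claim that $\mu'=\mu+(r+2)h\alpha$ majorizes every $\nu\in Q$ with $\|\nu-\mu\|_1\le2rh$. Put $S_y(x)=\sum_i(x_i-y)_+$. Both vectors have sum zero, so it suffices to show $S_y(\mu')\ge S_y(\nu)$ for all real $y$.

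For $y\ge h$ we have $S_y(\nu)=0$. For $y\le-h$ we have $S_y(\nu)=-ny\le S_y(\mu')$. For $|y|<h$, write $\alpha=e_u-e_v$. Then

$$
S_y(\mu')-S_y(\mu)\ge(r+2)h-(y-\mu_u)_+-(\mu_v-y)_+\ge rh,
$$

since the subtracted terms are at most $y+h$ and $h-y$. On the other hand, $S_y(\nu)-S_y(\mu)\le\|\nu-\mu\|_1/2\le rh$. This proves the claim, and Fact 1 gives $w(\nu)\ge2^{-r}w(\mu)$.

*Step 3: chaining.* Join $0$ to a given $\nu\in Q$ by a path of root steps along which every coordinate is monotone. The path stays in $Q$ and has at most $nh/2$ steps. From its current point, Steps 1 and 2 let us advance $rh$ steps, or to the end, at the cost of a factor $2^{-r}$. The values of $r$ before the last move sum to at most $n/2$, and the last is at most $16n$. Hence $w(\nu)\ge2^{-17n}w(0)$.

A sum of $n$ independent uniform variables on $\{-h,\dots,h\}$ is symmetric and unimodal, and it takes at most $n(2h+1)$ values. Therefore $\#Q\ge(2h+1)^{n-1}/n\ge(s/8)^{n-1}/n$. We conclude that

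$$
q_\lambda\le n\,2^{17n}(8/s)^{n-1}\le(C_1/s)^{n-1}.\qquad∎
$$

**Proof of (b).** Let $s_\lambda\le s$ and put $l_i=\lambda_i+(n+1)/2-i$. Then $\sum_il_i=0$ and $|l|^2\le\kappa(\lambda)+n^3\le n^2s^2+n^3$. Since $\sum_{i<j}(l_i-l_j)^2=n|l|^2$, the inequality of arithmetic and geometric means gives

$$
\prod_{i<j}(l_i-l_j)^2\le\big(2n(1+s/\sqrt n)\big)^{n(n-1)}.
$$

Also $\prod_{i<j}(j-i)=\prod_{k<n}k!\ge(cn)^{n(n-1)/2}$. Weyl's formula yields $d_\lambda^2\le C^m(1+s/\sqrt n)^{n(n-1)}$.

As $|\lambda|\le ns$, the number of such indices is at most $(2ns+1)^{n-1}\le C^m(1+s/\sqrt n)^{n-1}$. The two exponents add up to $m$. ∎

**Two bounds for small representations.** Let $k=\sum_i(\lambda_i)_+$. Let $p$ be the larger of the numbers of positive and of negative entries of $\lambda$.

The pairs with $\lambda_i>0\ge\lambda_j$ contribute exactly $nk$ to $\sum_{i<j}(\lambda_i-\lambda_j)$, so $k\le ns_\lambda^2$. An index is determined by two partitions of $k$, so at most $4^K$ indices have $k\le K$.

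By Pieri's rule, $\pi_\lambda$ occurs in the tensor product of the spaces $\mathrm{Sym}^{\lambda_i}\mathbb C^n$ for positive entries and $(\mathrm{Sym}^{-\lambda_i}\mathbb C^n)^*$ for negative entries. Hence

$$
d_\lambda\le\min\{n^{2k},\,2^{2k+2pn}\}. \tag{13}
$$

Next we show that, for integers $r$,

$$
q_\lambda\le n^{-r/3}\qquad\text{if }1\le r\le\min\{\lceil p/2\rceil,\,n^{1/4}\}. \tag{14}
$$

Let $\omega_i$ have $i$ entries $1$, then $i$ entries $-1$, and then zeros. For $0\le i<r$ we have $2i<p$. Consider the subgroup $U(n-2i)$ acting on the last coordinates.

Suppose that a nonzero vector of weight $\omega_i$ is annihilated by the $n-2i-1$ simple raising operators of this subgroup. It is then a highest weight vector of weight zero for the subgroup. Fact 4 gives $\lambda_{2i+1}\le0\le\lambda_{n-2i}$, contradicting $p>2i$.

These raising operators are therefore jointly injective on the weight space. Each maps it to a weight that is a permutation of $\omega_{i+1}$, so

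$$
w(\omega_i)\le(n-2i-1)\,w(\omega_{i+1}).
$$

The vector $\omega_r$ has $n!/(r!^2(n-2r)!)$ distinct permutations. It follows that

$$
q_\lambda\le\frac{r!^2}{\prod_{i=0}^{r-1}(n-2i)}\le(2r^2/n)^r\le n^{-r/3},
$$

which is Eq. (14).

**Proof of (c).** As $q_\lambda\le1$, we may take $t=C_0n/\log n$. We choose $C_0$ large and then $n$ large. Put $s_0=2C_1$ and split the sum into three ranges.

*Range $n^{1/4}<s_\lambda\le\sqrt n$.* Part (a) gives $q_\lambda\le n^{-(n-1)/5}$. By part (b), the contribution is at most $C^me^{-C_0n(n-1)/5}\le e^{-4n}$.

*Range $s_0<s_\lambda\le n^{1/4}$.* Here $k\le n^{3/2}$ and $q_\lambda\le2^{-(n-1)}$. By Eq. (13), the contribution is at most $(4n^4)^{n^{3/2}}2^{-(n-1)t}\le e^{-4n}$.

*Range $s_\lambda\le s_0$.* Here $k\le K:=s_0^2n$, so there are at most $4^K$ indices. If $\lceil p/2\rceil\le n^{1/4}$, take $r=\lceil p/2\rceil$. Eqs. (13) and (14) give

$$
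4^Kd_\lambda^2q_\lambda^t\le2^{6K+8rn}e^{-C_0rn/3}\le e^{-4n}.
$$

Otherwise take $r=\lfloor n^{1/4}\rfloor$. Then

$$
4^Kd_\lambda^2q_\lambda^t\le(4n^4)^Ke^{-C_0rn/3}\le e^{-4n}.
$$

This range therefore also contributes at most $e^{-4n}$. The total is at most $3e^{-4n}\le e^{-3n}$. ∎

**Proof of (d).** The discrete laws in Fact 5 are supported on $N^{-1}\mathbb Z_0^n$, a lattice of covolume $\sqrt n\,N^{-(n-1)}$. Since $s_{N\lambda}\ge N|\lambda|/n$, Fact 1 and part (a) bound each atom by $(C_1n/(N|\lambda|))^{n-1}$. Testing against nonnegative continuous functions of compact support shows that the limit has density at most $(C_1n/|\lambda|)^{n-1}$.

After rescaling, this proves the claim when $X$ has spectrum $\lambda/|\lambda|$. Such spectra are dense among the ordered unit vectors with sum zero, and a uniform density bound is preserved under weak limits. ∎

## C Proof of Theorem 2

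Put $a=\log(1/\varepsilon)$ and $b=\tfrac12\log n$, so that $a+b=\log(\sqrt n/\varepsilon)$.

**Upper bound.** If $a\ge nb$, then $na/(a+b)\ge n-1$, and Eq. (5) follows from Eq. (3). Assume $a<nb$. For a large absolute constant $C_2\ge C_0$, set

$$
L=\Big\lceil(n+1)\frac{a+C_2}{a+b}\Big\rceil .
$$

For large $n$ we have $b\ge C_2$, and hence $2C_0n/\log n\le L\le n+1$. Moreover, $\tau=L/(n+1)$ satisfies $\tau(a+b)\ge a+C_2$.

Apply Lemma 2 at accuracy $\varepsilon/2$. The density $g$ vanishes outside $\mathcal A=\mathcal R_LB_{\varepsilon/2}$, so

$$
\mathrm{vol}(G\setminus\mathcal A)\le\big(2Ce^{a-\tau(a+b)}\big)^m\le(2Ce^{-C_2})^m\le e^{-2m}
$$

once $C_2$ is large enough. With $j=\lceil\log_2(a+4)\rceil$, Lemma 5 gives

$$
\mathrm{vol}(G\setminus\mathcal A_j)\le e^{-(a+4)m}<(\varepsilon/28)^m .
$$

By Eq. (7), $G=\mathcal A_jB_{\varepsilon/2}\subseteq\mathcal R_{L+j}B_\varepsilon$. Finally, $L\le n(a+C_2)/(a+b)+2$ and $j+2\le2\log_2n$. The failure probability is at most $(j+2)e^{-2n}\le e^{-n}$.

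**Volume of a Frobenius ball.** For the lower bound we need the standard estimate

$$
\mathrm{vol}\{U:\|U-I\|_F\le2\varepsilon\sqrt n\}\le(C\varepsilon)^{n^2}. \tag{15}
$$

Given the preceding columns, column $u_k$ of a Haar unitary is uniform on a unit sphere of real dimension $N_k=2(n-k)+1$. Any ball of radius $r$ has conditional probability at most $(Cr)^{N_k}$. Thus

$$
\mathbb E\big[e^{-n|u_k-e_k|^2/\varepsilon^2}\,\big|\,u_1,\dots,u_{k-1}\big]\le\int_0^\infty e^{-y}\big(C\varepsilon\sqrt{y/n}\big)^{N_k}dy\le(C\varepsilon)^{N_k}.
$$

Since $\sum_kN_k=n^2$, multiplying these bounds gives $\mathbb E\,e^{-n\|U-I\|_F^2/\varepsilon^2}\le(C\varepsilon)^{n^2}$. Markov's inequality costs a factor $e^{4n^2}$ and proves Eq. (15).

**Lower bound.** Fix arbitrary mixers. Suppose that a set of targets of measure at least $1/2$ lies within Frobenius distance $\varepsilon\sqrt n$ of $\mathcal R_L$. This holds in particular at depth $L(\varepsilon)$, if that is finite. We may assume $L\le n$, since the right-hand side of Eq. (4) is less than $n$.

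Let $h=\varepsilon/\sqrt n$, and let $\xi$ be uniform on $[-h,h]^{nL}$. The layers are perturbed independently, so $\mathbb E\,\Phi(\theta+\xi)=(\sin h/h)^L\,\Phi(\theta)$. Hence

$$
\mathbb E\|\Phi(\theta+\xi)-\Phi(\theta)\|_F^2=2n\big(1-(\sin h/h)^L\big)\le nLh^2/3\le n\varepsilon^2/3 .
$$

At least half of the box around any $\theta$ is therefore mapped to within $\varepsilon\sqrt n$ of $\Phi(\theta)$. For each approximable target $U$, uniform phases $\theta'$ thus satisfy $\|\Phi(\theta')-U\|_F\le2\varepsilon\sqrt n$ with probability at least $\frac12(h/\pi)^{nL}$.

Integrating over $U$ and using Eq. (15) gives

$$
\frac14\Big(\frac{\varepsilon}{\pi\sqrt n}\Big)^{nL}\le(C\varepsilon)^{n^2}.
$$

Taking logarithms and using $L\le n$, we obtain $L(a+b)\ge n(a-C)$. ∎

## D Application to General Weight Matrices

We prove Proposition 1. Apply Theorem 1 to $W_1,\dots,W_{L_*}$ and to $W_{L_*+1},\dots,W_{2L_*}$. With probability at least $1-2e^{-n}$, both blocks represent all of $G$.

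Write $A=U_2\Sigma U_1$ by the singular value decomposition. Represent $U_1$ by the first block and $U_2$ by the second. Multiplying the last diagonal of the first block by $\Sigma$ gives $A$.

For the converse, absorb all scalar phases into the unrestricted layer. At depth $L\le2n$, the representable matrices then form a smooth image of a manifold of real dimension

$$
2n+(L-1)(n-1)\le2n^2-n+1<2n^2 .
$$

This image is a Lebesgue null set in $\mathbb C^{n\times n}$. ∎
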